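# On Why Bounded Gradients Cannot Guarantee Optimal Sparsity: A One-Derivative Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Wenliang, and Wipf showed that an autoencoder objective with bounded-gradient penalties cannot guarantee perfect reconstruction with the fewest active latent dimensions. Their argument restricts attention to concave, non-decreasing latent penalties, builds a nonlinear planar counterexample with data of vanishing scale, and sketches an extension to higher dimensions. We give a proof that needs none of these steps. It uses one linear decoder family, the same for all penalties, and a single derivative: switching on an unused latent dimension has a second-order cost, while adjusting a used one yields a first-order gain. The proof covers all dimensions at once. For every non-constant latent penalty with bounded gradient, it also shows that the optimal sparse representation is not even a local minimizer.

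## 1 Introduction

Suppose that samples $\boldsymbol{x}^{(1)},\dots,\boldsymbol{x}^{(n)}\in\mathbb{R}^d$ lie on an $r$-dimensional manifold, and that we model them using an autoencoder (AE) with $\kappa>r$ latent dimensions. An encoder supplies codes $\boldsymbol{z}^{(i)}\in\mathbb{R}^\kappa$, and a decoder $\boldsymbol{\mu}_x(\cdot\,;\theta)$ with $\theta\in\Theta$ maps them back to $\mathbb{R}^d$. Ideally, training would reproduce every sample while leaving $\kappa-r$ latent dimensions unused. Variational autoencoders can approach this ideal as their decoder variance tends to zero, but their gradients then diverge [Dai and Wipf, 2019]. The main result of [Dai et al., 2021], Theorem 4 there, says that within a broad family of AE objectives, bounded gradients rule out any such guarantee.

The original proof has three stages. First, the latent penalty is taken to be concave, non-decreasing, and differentiable, with the reduction to this case left to the reader. Next, for $d=\kappa=2$ and $r=1$, the data are placed on a curve inside an $\epsilon\times\epsilon$ square. The decoder mixes the identity with a squashed parameterization of that curve, and the two extremes are compared as $\epsilon\to0$. Finally, a passage to general dimensions is outlined. We replace all three stages by one calculation. Section 2 fixes terminology, Section 3 states and explains the theorem, and Section 5.1 contains the entire proof.

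Our argument has several antecedents. From [Dai et al., 2021] we keep the device of comparing perfect reconstructions within a one-parameter decoder family, so that the data term cancels. The principle that a penalty must be singular at the origin to produce exact zeros is classical [Nikolova, 2000, Fan and Li, 2001]. Linear systems in which rescaled columns defeat $\ell_p$ penalties appear in [Lu and Zhang, 2013], and the sensitivity of AE penalties to rescaling is discussed in [Dai et al., 2021, Lu et al., 2025]. In a related spirit, a true feature basis can fail to be a local minimizer of an $\ell_1$ sparse AE [Dalili and Mahdavi, 2026]. What we add is a decoder for which the classical principle gives the general theorem directly. We know of no earlier proof of that theorem other than the original.

## 2 Exact and Optimal Sparse Representations

Collect the samples and codes as the columns of $\boldsymbol{X}\in\mathbb{R}^{d\times n}$ and $\boldsymbol{Z}\in\mathbb{R}^{\kappa\times n}$, and write $\boldsymbol{x}_k$ and $\boldsymbol{z}_k$ for their $k$-th *rows*. A *solution* is a pair $(\theta,\boldsymbol{Z})$ in which $\theta\in\Theta$ and $\boldsymbol{Z}$ is the output of some encoder. As in [Dai et al., 2021], the encoder is unrestricted.

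**Definition 1** *A solution is **exact** if $\boldsymbol{\mu}_x(\boldsymbol{z}^{(i)};\theta)=\boldsymbol{x}^{(i)}$ for all $i$. A row of $\boldsymbol{Z}$ is **active** if it is nonzero. An **optimal sparse representation** is an exact solution with the fewest active rows among all exact solutions.*

**Remark 1** We say that $h:[0,\infty)\to\mathbb{R}$ has a *bounded gradient* if $|h(u)-h(v)|\le M|u-v|$ for some $M$ and all $u,v\geq0$. This includes every differentiable function with bounded derivative, and it also allows kinks. Neither monotonicity nor concavity is assumed.

## 3 Can a Linear Decoder Defeat Every Bounded-Gradient Penalty?

### 3.1 The Objective and the Theorem

For penalties $g,h:[0,\infty)\to\mathbb{R}$, the objective of [Dai et al., 2021] is

$$
\mathcal{L}_{g,h}(\theta,\boldsymbol{Z})\triangleq g\left(\frac{1}{dn}\sum_{i=1}^n\left\|\boldsymbol{x}^{(i)}-\boldsymbol{\mu}_x(\boldsymbol{z}^{(i)};\theta)\right\|_2^2\right)+\frac1d\sum_{k=1}^{\kappa}h\left(\frac1n\|\boldsymbol{z}_k\|_2^2\right). \tag{1}
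$$

Their theorem is contained in the following statement.

**Theorem 2** *Let $g$ be arbitrary, let $h$ have a bounded gradient, and let $d\ge\kappa>r>0$ and $n\ge1$. There are data $\boldsymbol{X}\in\mathbb{R}^{d\times n}$ and decoders $\{\boldsymbol{\mu}_x(\cdot\,;\theta):\theta\in\Theta\}$, each mapping $\mathbb{R}^\kappa$ bijectively onto a $\kappa$-dimensional manifold, such that:*

*(a) Some exact solution has precisely $r$ active rows, and none has fewer.*

*(b) If $h$ is not constant, then every local or global minimizer of (1) is inexact or has more than $r$ active rows. If $h$ is constant, then the global minimum, whenever attained, is attained at a solution that is inexact or has more than $r$ active rows.*

The separate wording for constant $h$ is unavoidable. If $g(u)=u$ and $h\equiv0$, then for any data and decoder, all exact solutions are global minimizers, including the one in (a). The guarantee can then fail only through a tie, which is also how the original proof treats flat penalties.

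### 3.2 Intuition Behind Theorem 2

Take the single sample $(1,0)^\top\in\mathbb{R}^2$, and arrange that its only exact code under decoder $\theta$ is $(1+\theta,\theta)^\top$. This code is sparse only at $\theta=0$, and its latent penalty is proportional to

$$
h\big((1+\theta)^2\big)+h(\theta^2).
$$

If $h'(1)\ne0$, the first term falls linearly as $\theta$ leaves zero in the appropriate direction. A bounded gradient allows the second term to rise only quadratically, so the sparse code loses.

Simply rescaling the first coordinate with the decoder fixed would introduce a reconstruction error. Controlling its cost would require an assumption on $g$, as in the theory of exact penalties [Bertsekas, 1975]. Moving the decoder together with the code keeps the error at zero, so $g$ plays no role.

### 3.3 On the Scope of the Counterexample

The following observations are not needed for Theorem 2. They are verified in Sections 5.2 and 5.3.

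**Remark 2** The example does not rely on the degeneracy in which codes shrink to zero while decoder weights diverge. Our $\Theta$ is compact, all decoders are injective, and their columns can even be required to have unit norm.

**Remark 3** Linearity is only a convenience. When $d>\kappa$, the decoder may range over any prescribed family of smooth graphs over $\mathbb{R}^\kappa$, with the data lying on one of them.

**Remark 4** Bounded gradients alone do not ensure that (1) has a minimizer: for $g\equiv0$ and $h(u)=-u$, it is unbounded below for every decoder. In our example, a global minimizer exists whenever $g$ and $h$ are continuous and non-decreasing.

If the decoder is allowed to depend on $h$, the gradient bound can also be weakened to continuity at one point.

**Proposition 3** *Let $g$ be arbitrary, and let $h$ be non-constant and continuous at zero. Then the conclusions of Theorem 2 hold for global minimizers.*

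## 4 Conclusion

The theorem of [Dai et al., 2021] follows from comparing a first-order gain with a second-order cost. The example also clarifies two points:

- The failure requires neither curved manifolds nor data of small scale. It occurs for a fixed linear decoder family, already at the level of local minimizers.
- An infinite slope such as that of $h(u)=\sqrt{u}$ does not restore the guarantee. A real-valued $h$ that succeeds for all data and decoders must be discontinuous at zero.

## 5 Proofs

### 5.1 Proof of Theorem 2

If $h$ is not constant, choose $a>0$ with $h'(a)\neq0$. Such a point exists because a Lipschitz function is, up to a constant, the integral of its derivative. If $h$ is constant, take $a=1$. Let $\boldsymbol{X}$ be any matrix whose nonzero rows are precisely the first $r$, scaled so that $\frac1n\|\boldsymbol{x}_1\|_2^2=a$.

With $\boldsymbol{e}_k$ denoting the standard basis vectors of $\mathbb{R}^\kappa$, define

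$$
\boldsymbol{\mu}_x(\boldsymbol{z};\theta)=\begin{bmatrix}\boldsymbol{A}_\theta^{-1}\boldsymbol{z}\\ \boldsymbol{0}_{d-\kappa}\end{bmatrix},\qquad \boldsymbol{A}_\theta=\boldsymbol{I}+\theta(\boldsymbol{e}_1+\boldsymbol{e}_{r+1})\boldsymbol{e}_1^\top,\qquad \theta\in\Theta=\left[-\tfrac12,\tfrac12\right]. \tag{2}
$$

Since $\det\boldsymbol{A}_\theta=1+\theta\neq0$, each decoder is a bijection onto $\mathbb{R}^\kappa\times\{\boldsymbol{0}\}$, which contains the data. Hence for each $\theta$ the only exact code is $\boldsymbol{Z}_\theta=[\boldsymbol{A}_\theta\ \ \boldsymbol{0}]\boldsymbol{X}$. It is produced by a linear encoder, and its rows are

$$
(1+\theta)\boldsymbol{x}_1,\ \ \boldsymbol{x}_2,\dots,\boldsymbol{x}_r,\ \ \theta\boldsymbol{x}_1,\ \ \boldsymbol{0},\dots,\boldsymbol{0}.
$$

There are $r$ active rows if $\theta=0$, and $r+1$ otherwise. This proves (a), and shows that $(0,\boldsymbol{Z}_0)$ is the only exact solution with at most $r$ active rows.

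Along the exact solutions, the data term equals $g(0)$ and only two rows vary. Thus, for a constant $c$,

$$
\mathcal{L}_{g,h}(\theta,\boldsymbol{Z}_\theta)=c+\frac1d\Big[h\big(a(1+\theta)^2\big)+h\big(a\theta^2\big)\Big]. \tag{3}
$$

Because $|h(a\theta^2)-h(0)|\le Ma\theta^2$, the derivative of (3) at the interior point $\theta=0$ is $2ah'(a)/d$. If $h$ is not constant, this is nonzero, so $(0,\boldsymbol{Z}_0)$ is not a local minimizer. If $h$ is constant, so is (3), and whenever $(0,\boldsymbol{Z}_0)$ is a global minimizer, so is $(\frac12,\boldsymbol{Z}_{1/2})$. This proves (b). $\blacksquare$

### 5.2 Details for Remarks 2–4

*Unit-norm columns.* In (2), replace $\boldsymbol{A}_\theta^{-1}$ by the identity matrix with column $1$ changed to $\cos\theta\,\boldsymbol{e}_1+\sin\theta\,\boldsymbol{e}_{r+1}$ and column $r+1$ changed to $(\boldsymbol{e}_1+\boldsymbol{e}_{r+1})/\sqrt2$. This matrix is invertible for $|\theta|\le\frac12$. Rows $1$ and $r+1$ of the exact code become

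$$
\frac{1}{\cos\theta-\sin\theta}\,\boldsymbol{x}_1\qquad\text{and}\qquad\frac{-\sqrt2\sin\theta}{\cos\theta-\sin\theta}\,\boldsymbol{x}_1 .
$$

The first multiplier is $1+\theta+O(\theta^2)$. The second is $O(\theta)$ and vanishes only at $\theta=0$. The row counts and the derivative at zero are therefore unchanged.

*Curved manifolds.* Let $\{f_\psi\}$ be a family of smooth maps $\mathbb{R}^\kappa\to\mathbb{R}^{d-\kappa}$, and fix a member $f_{\psi_0}$. Replace each sample $(\boldsymbol{y}^{(i)},\boldsymbol{0})$ by $(\boldsymbol{y}^{(i)},f_{\psi_0}(\boldsymbol{y}^{(i)}))$. Use the decoder $\boldsymbol{z}\mapsto(\boldsymbol{A}_\theta^{-1}\boldsymbol{z},f_\psi(\boldsymbol{A}_\theta^{-1}\boldsymbol{z}))$ with parameters $(\theta,\psi)$. A solution is exact precisely when $\boldsymbol{Z}=\boldsymbol{Z}_\theta$ and $f_\psi$ agrees with $f_{\psi_0}$ at every $\boldsymbol{y}^{(i)}$. The second condition does not involve $\theta$, so Section 5.1 applies with any such $\psi$ held fixed.

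*Existence of minimizers.* Consider the decoder (2). If $g$ and $h$ are non-decreasing, any solution with larger reconstruction error than $(0,\boldsymbol{0})$ costs at least as much as $(0,\boldsymbol{0})$, and can be discarded. The remaining solutions have bounded reconstructions, and hence bounded codes, since $\boldsymbol{A}_\theta$ is bounded on $\Theta$. They also form a closed set, because an unrestricted encoder only requires equal samples to have equal codes. For continuous $g$ and $h$, the objective attains its minimum on this compact set. $\blacksquare$

### 5.3 Proof of Proposition 3

Since $h$ is non-constant and continuous at zero, it is non-constant on $(0,\infty)$. Choose $a,b>0$ with $h(b)<h(a)$, and set $\tau=\sqrt{b/a}-1$, so that $\tau>-1$ and $\tau\ne0$. Take $\boldsymbol{X}$ as in Section 5.1 for this $a$. Let $\Theta$ be the closed interval between $0$ and $\tau$, and in (2) use $\boldsymbol{A}_\theta=\boldsymbol{I}+\theta(\boldsymbol{e}_1+\delta\boldsymbol{e}_{r+1})\boldsymbol{e}_1^\top$ with $\delta>0$.

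Row $r+1$ of the exact code is now $\delta\theta\boldsymbol{x}_1$. As before, (a) holds and $(0,\boldsymbol{Z}_0)$ is the only exact solution with at most $r$ active rows. Moreover,

$$
d\,\big[\mathcal{L}_{g,h}(\tau,\boldsymbol{Z}_\tau)-\mathcal{L}_{g,h}(0,\boldsymbol{Z}_0)\big]=h(b)-h(a)+h(a\delta^2\tau^2)-h(0).
$$

This is negative for sufficiently small $\delta$, so $(0,\boldsymbol{Z}_0)$ is not a global minimizer. $\blacksquare$

## References

D. P. Bertsekas. Necessary and sufficient conditions for a penalty method to be exact. *Mathematical Programming*, 9:87–99, 1975.

B. Dai, L. K. Wenliang, and D. Wipf. On the value of infinite gradients in variational autoencoder models. *Advances in Neural Information Processing Systems*, 2021.

B. Dai and D. Wipf. Diagnosing and enhancing VAE models. *International Conference on Learning Representations*, 2019.

S. A. Dalili and M. Mahdavi. Subspace-aware sparse autoencoders for effective mechanistic interpretability. arXiv:2606.06333, 2026.

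J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96:1348–1360, 2001.

Y. Lu, X. Zhu, T. He, and D. Wipf. Sparse autoencoders, again? *International Conference on Machine Learning*, 2025. arXiv:2506.04859.

Z. Lu and Y. Zhang. Sparse approximation via penalty decomposition methods. *SIAM Journal on Optimization*, 23, 2013. See the appendix of arXiv:1205.2334.

M. Nikolova. Local strong homogeneity of a regularized estimator. *SIAM Journal on Applied Mathematics*, 61:633–658, 2000.
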